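# INTERPOLATORY FUNCTION EXTENSION OF NEARLY MINIMAL DEGREE ON DIFFUSION MEASURE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many learning problems, a function known on part of a point-cloud must be extended to the space from which the cloud was drawn. Chui and Mhaskar constructed an interpolatory extension by diffusion polynomials. Its error is controlled, up to a remainder term, by the best approximation of a much smaller degree. We remove the remainder and bring the two degrees arbitrarily close together. Under a local Weyl law, every sufficiently accurate, regular quadrature set of large order $N$ has a subset that carries a uniformly bounded linear interpolation operator of degree $N$ reproducing all diffusion polynomials of degree $(1-\varepsilon)N$. No smooth structure, gradient estimate or product property of eigenfunctions is assumed. The nodes are selected by means of a lower bound for the smallest zero of a mixed characteristic polynomial.

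## 1. Introduction

In missing data recovery and pattern recognition, the data are often modeled as a point-cloud on an unknown space $\mathbb X$, accessible only through a diffusion operator. The eigenfunctions of frequency at most $N$ span the space $\Pi_N$ of diffusion polynomials. An extension of a function $f$ from a training set is then judged against the uniform distance $E_N(f)$ from $f$ to $\Pi_N$.

Chui and Mhaskar [4, Theorems 4.2 and 4.4] treated quasi-uniform training sets that carry a quadrature formula of order $2^n$. Their interpolant satisfies
$$
E_{2^{n+c^*}}(f)\le\|f-\mathcal I_n^d f\|_\infty\le c\{E_{2^{n-1}}(f)+2^{-nS}\|f\|_\infty\},\tag{1.1}
$$
where $c^*$ is large enough to make a collocation matrix diagonally dominant. Thus the degree of the interpolant is a large multiple of the degree whose accuracy it attains. We show that a subset of the same data gives
$$
E_{2^n}(f)\le\|f-\mathcal If\|_\infty\le c(\varepsilon)\,E_{(1-\varepsilon)2^n}(f),\tag{1.2}
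$$
using at most $\dim\Pi_{2^n}$ values of $f$. The one additional hypothesis is that the spectral function grows between the two degrees. For large $n$, this holds on all closed Riemannian and equiregular sub-Riemannian manifolds. One cannot take $\varepsilon=0$.

On an interval, interpolation with a small surplus of degree is classical; see Erdős, Kroó and Szabados [8]. On data-defined spaces, the later results of [3] again require an unspecified multiple of the natural degree. The closest work is that of Marzo and Ortega-Cerdà [15] on spheres, and of Ortega-Cerdà and Pridhnani [17] on admissible manifolds. There, Fekete points are shown to be sampling for a slightly smaller degree and interpolating for a slightly larger one. The argument multiplies by polynomials of small degree, and so needs a product property that is not available here. Bownik and van Velthoven [1, 2] obtained sampling sets and interpolating sets of nearly critical density in general reproducing kernel spaces. These are different sets, whereas (1.2) needs one set with both properties. We know of no published result giving (1.2) on a general closed Riemannian manifold.

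Our construction runs as follows. A subset of the data is interpolating for a space when its complement is sampling for the orthogonal complement of that space. We must therefore split the data between two subspaces whose dimensions add up to almost the number of points. We use the interlacing families of Marcus, Spielman and Srivastava [14], but their root bound gives nothing in this regime. Instead, we choose disjoint unisolvent sets for the two subspaces at random, with determinantal weights. We prove that the smallest zero of the expected characteristic polynomial is bounded below if every point remains unused with probability bounded below. We then verify this condition by a Harnack-type inequality and a local dimension count in the spirit of Landau [12].

Theorem 4.1 is the main result, and Theorem 4.2 dispenses with the quadrature formula. Theorem 4.3 gives the interpolation formula; it also removes the remainder from (1.1) when all the data are kept. Theorem 4.4 implements the formula with $O(n^3)$ iterates of a diffusion operator, where [4] uses about $2^n$.

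## 2. Preliminaries

Sections 2.1 and 2.2 describe the space, Section 2.3 the kernels, and Section 2.4 the data. All functions are real-valued.

### 2.1. Quasi-metric and measures

Let $\rho$ be a quasi-metric on $\mathbb X$, with closed balls $\mathbb B(x,r)$, and let $\mu$ be a Borel probability measure. The norm of $L^p(\mu)$ is $\|\cdot\|_p$. By [13], $\rho^{s_0}$ is comparable to a metric for some $s_0>0$. Given a degree $N\ge1$, we rescale that metric to obtain a metric $d$ with
$$
c\,(N\rho)^{s_0}\le d\le (N\rho)^{s_0}.
$$

### 2.2. Assumptions

Let $\{\phi_k\}$ be an orthonormal system of bounded continuous functions with $\phi_0=1$, and let $0=\ell_0\le\ell_1\le\cdots\to\infty$. Put $K_t(x,y)=\sum_k e^{-\ell_k^2t}\phi_k(x)\phi_k(y)$.

Throughout, $\mathbb X$ is a diffusion measure space with a quasi-metric (DIMSWM), as in [4, Definition 2.1]. That is, balls are compact, $\mu(\mathbb B(x,r))\le cr^\alpha$, and
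$$
|K_t(x,y)|\le ct^{-\alpha/2}e^{-c_1\rho(x,y)^2/t},\qquad K_t(x,x)\ge c_2t^{-\alpha/2},\qquad 0<t\le1.\tag{2.1}
$$
(The last exponent is misprinted as $-\alpha$ in [4].) As recorded in [4, (2.8), (2.9)], it follows that
$$
cN^\alpha\le\sum_{\ell_k\le N}\phi_k(x)^2\le c_0N^\alpha\quad(N\ge1),\qquad \mu(\mathbb B(x,r))\ge cr^\alpha\quad(r\le1).\tag{2.2}
$$
Since $\mu$ is finite, $\mathbb X$ is bounded, hence compact.

For $0<\tau_1<\tau_2<1$ and $\beta>0$, we say that $N$ satisfies the *band condition* if
$$
\sum_{\tau_1N<\ell_k\le\tau_2N}\phi_k(x)^2\ge\beta N^\alpha,\qquad x\in\mathbb X.\tag{2.3}
$$

**Constant convention.** The positive constants $c,c_1,\dots$ and the exponent $\kappa$ may change from line to line. They may depend on $\mathbb X$ and on the fixed parameters of a statement, but not on $N$, the data or the target function.

### 2.3. Kernels and operators

Let $\Pi_N=\operatorname{span}\{\phi_k:\ell_k\le N\}$ and $E_N(f)=\inf_{P\in\Pi_N}\|f-P\|_\infty$. We write
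$$
\Phi_N(h;x,y)=\sum_k h(\ell_k/N)\phi_k(x)\phi_k(y),
$$
and denote the corresponding integral operator by $\sigma_h$.

For $0<u<v$ we fix a *filter* $h_{u,v}:[0,\infty)\to[0,1]$. It equals $1$ on $[0,u]$, vanishes on $[v,\infty)$, and satisfies the Gevrey bounds $|h_{u,v}^{(j)}|\le c^{j+1}(j!)^2$.

A continuous function $b:[0,\infty)\to(0,1]$ is *admissible* if $b(0)=1$, $b$ is real analytic with $b'<0$ on $(0,\infty)$, and $\int_0^\infty b(t)t^{\alpha-1}dt<\infty$. Examples are $e^{-t^2}$ and $(1+t^2)^{-r/2}$ with $r>\alpha$. The $j$-th iterate of $\sigma_b$ has kernel $\Phi_N(b^j;\cdot,\cdot)$.

### 2.4. Data-sets and associated measures

A *data-set* is a finite family of points of $\mathbb X$, with repetitions allowed. It is *$m$-sparse* if each ball $\mathbb B(x,1/N)$ contains at most $m$ of its members.

**Definition 2.1.** An $m$-sparse data-set $Y$ is an *$(m,\Lambda,\epsilon)$-quadrature set of order $N$* if there is a signed measure $\nu=\sum_{y\in Y}w_y\delta_y$ with $|w_y|\le\Lambda/(mN^\alpha)$ and
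$$
\Big|\int PQ\,d\nu-\int PQ\,d\mu\Big|\le\epsilon\|P\|_2\|Q\|_2,\qquad P,Q\in\Pi_N.\tag{2.4}
$$

**Definition 2.2.** A data-set $\mathcal C$ is *$a$-sampling for $\Pi_{uN}$* if
$$
N^{-\alpha}\sum_{y\in\mathcal C}P(y)^2\ge a\|P\|_2^2,\qquad P\in\Pi_{uN}.
$$
It is *$a$-interpolating for $\Pi_{vN}$* if
$$
N^{-\alpha}\sum_{\ell_k\le vN}\Big(\sum_{y\in\mathcal C}g_y\phi_k(y)\Big)^2\ge a\|g\|^2,\qquad g\in\ell^2(\mathcal C).
$$

An interpolating data-set has no repeated points.

## 3. Background

### 3.1. The data of Chui and Mhaskar

The sets $\mathcal C_n$ in [4, Theorem 4.2] are $c2^{-n}$-separated. They support measures $\nu_n$ with $|\nu_n|(\mathbb B(x,2^{-n}))\le c2^{-n\alpha}$ that satisfy (2.4) for $N=2^n$, with $\epsilon=O(2^{-nR})$ for every $R$. Hence there are fixed $m,\Lambda$ such that, for every $\epsilon>0$ and all large $n$, $\mathcal C_n$ is an $(m,\Lambda,\epsilon)$-quadrature set of order $2^n$.

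### 3.2. Stable polynomials

A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. We use four standard facts.

**(S1)** If the matrices $M_i$ are positive semidefinite with sum $I$, then $\det(\sum z_iM_i)$ is stable. Giving a variable of a stable polynomial a real value yields a stable polynomial or zero [14, Section 3.2].

**(S2)** If $p(z)$ is stable, then $p+t\,\partial_{z_i}p$ is stable in $(z,t)$. Indeed, $\operatorname{Im}(\partial_{z_i}p/p)\le0<\operatorname{Im}(-1/t)$.

**(S3)** If $p$ is homogeneous and stable, the component of the real set $\{p\ne0\}$ containing the positive orthant is an open convex cone [9]. In particular, it is closed under addition of nonnegative vectors.

**(S4)** If $f_0(s)+tf_1(s)$ is stable and $f_0\not\equiv0$, then $\operatorname{Im}(f_1/f_0)\le0$ in the upper half-plane. Consequently
$$
\frac{f_1(s)}{f_0(s)}=A_0-A_1s+\sum_k\frac{r_k}{s-s_k},\qquad A_1,r_k\ge0,
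$$
where the $s_k$ are the zeros of $f_0$, all of which are real.

**Theorem 3.1** ([14]).

(a) *Let $\mathbf v_i$ be independent, finitely supported random vectors in $\mathbb R^n$ whose matrices $M_i=\mathbb E\,\mathbf v_i\mathbf v_i^T$ have sum $I$. Then*
$$
\mathbb E\det\Big(xI-\sum_i\mathbf v_i\mathbf v_i^T\Big)=\prod_i(1-\partial_{z_i})\det\Big(\sum_iz_iM_i\Big)\Big|_{z=x\mathbf 1}.
$$
*This polynomial has only real zeros. For some outcome, the least eigenvalue of $\sum\mathbf v_i\mathbf v_i^T$ is at least its least zero.*

(b) *If $\sum\xi_i\xi_i^T=I$ and $\|\xi_i\|^2\le\delta$, the indices can be split into two parts such that each partial sum has norm at most $(2^{-1/2}+\sqrt\delta)^2$.*

Part (a) combines Theorems 3.4, 4.1 and 4.5, Corollary 4.4 and Lemma 5.2 of [14]. Theorem 3.4 there concerns largest zeros, and we apply it after the reflection $x\mapsto-x$. Part (b) is Corollary 1.5 there.

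## 4. Main results

We say that an operator $\mathcal If=\sum_{y\in\mathcal C}f(y)\psi_y$ is a *localized interpolant of type $(\tau N,N)$* if $\psi_y\in\Pi_N$ for all $y$, and
$$
\mathcal If=f\ \text{ on }\mathcal C,\qquad \mathcal IP=P\ \ (P\in\Pi_{\tau N}),\qquad |\psi_y(x)|\le c\,e^{-(N\rho(x,y))^\kappa}.\tag{4.1}
$$

**Theorem 4.1.** *Let $0<\tau<\tau_1<\tau_2<1$ and $\beta,\Lambda>0$. There is $\epsilon_0=\epsilon_0(\mathbb X,\beta,\Lambda)>0$ with the following property. Let $m\ge1$, let $N\ge1$ satisfy (2.3), and let $Y$ be an $(m,\Lambda,\epsilon_0)$-quadrature set of order $N$. Then some $\mathcal C\subseteq Y$ carries a localized interpolant $\mathcal I$ of type $(\tau N,N)$. Moreover,*
$$
\dim\Pi_{\tau N}\le|\mathcal C|\le\dim\Pi_N,\qquad E_N(f)\le\|f-\mathcal If\|_\infty\le cE_{\tau N}(f),\quad f\in C(\mathbb X).\tag{4.2}
$$

**Theorem 4.2.** *Let $\tau,\tau_1,\tau_2,\beta$ be as above. There is $\epsilon_1=\epsilon_1(\mathbb X,\beta)>0$ such that, if $N$ satisfies (2.3) and $\nu$ is any positive measure satisfying (2.4) with $\epsilon=\epsilon_1$, then the conclusions of Theorem 4.1 hold for some $\mathcal C\subseteq\operatorname{supp}\nu$. In particular, one may take $\nu=\mu$.*

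**Corollary 4.1.**

(a) *On every DIMSWM there is $\tau>0$ such that localized interpolants of type $(\tau N,N)$ satisfying (4.2) exist for all large $N$.*

(b) *If $t^{\alpha/2}K_t(x,x)$ converges uniformly as $t\downarrow0$, this holds for every $\tau\in(0,1)$. In that case, for every $\varepsilon\in(0,1)$ and all large $n$, a subset of the data $\mathcal C_n$ of [4, Theorem 4.2] gives (1.2).*

Part (b) applies to closed Riemannian manifolds. It also applies to sub-Laplacians on closed equiregular sub-Riemannian manifolds; see [10] for the Gaussian bound and [5] for the uniform asymptotics.

The range $\tau<1$ is the best possible. For $\tau=1$, the operator $\mathcal I$ would be a projection onto $\Pi_N$, and on the circle such a projection has norm at least $c\log N$ [7]. Passing to a subset is also necessary whenever $|Y|>\dim\Pi_N$.

We do not know whether (2.3) can be omitted. Nor do we obtain an efficient algorithm for selecting $\mathcal C$, or the optimal dependence of $c$ on $\tau$.

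Next we give the formula. Let $0<\tau<u\le v<1$ and $\sigma=\sigma_{h_{\tau,u}}$. Define $\mathcal S:L^2(\mu)\to\ell^2(\mathcal C)$ by $\mathcal Sg=N^{-\alpha/2}(\sigma g)|_{\mathcal C}$, and put
$$
\mathcal G=\mathcal S^*\mathcal S+(I-\sigma)^2,\qquad \mathcal Qf=N^{-\alpha/2}\sigma\mathcal G^{-1}\mathcal S^*(f|_{\mathcal C}).\tag{4.3}
$$
With $\mathbf A=(\Phi_N(h_{v,1};x,y))_{x,y\in\mathcal C}$, we follow the blending scheme of [4] and set
$$
\mathcal If=\mathcal Qf+\sum_{y\in\mathcal C}\big(\mathbf A^{-1}(f-\mathcal Qf)|_{\mathcal C}\big)_y\,\Phi_N(h_{v,1};\cdot,y).\tag{4.4}
$$

**Theorem 4.3.** *Let $\mathcal C$ be $m$-sparse, $a$-sampling for $\Pi_{uN}$, and $a$-interpolating for $\Pi_{vN}$. Then $\mathcal G$ and $\mathbf A$ are invertible, and the $\ell^\infty$ condition number of $\mathbf A$ is at most $c$. Formula (4.4) defines a localized interpolant of type $(\tau N,N)$ satisfying (4.2).*

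This theorem does not need (2.3). For large $n$, it applies to the whole set $\mathcal C_n$ of [4], with $N=2^{n+c^*+1}$, $uN=2^n$ and $v=1/2$. Sampling follows from (2.4), and interpolation from the diagonal dominance in [4, (5.24), (5.32)]. Thus, on every DIMSWM and with all the data retained, we obtain the error bound $cE_{(1-\varepsilon)2^n}(f)$ in place of the right side of (1.1).

The sets in Theorems 4.1 and 4.2 will be shown to satisfy the hypotheses of Theorem 4.3. The next result therefore applies to them as well.

**Theorem 4.4.** *In the setting of Theorem 4.3, let $b$ be admissible and $0<\delta\le1/2$. There are $J\le c\log^3(N/\delta)$ and a linear operator*
$$
\widetilde{\mathcal I}f=\sum_{j=1}^J\sum_{y\in\mathcal C}a_{j,y}(f)\,\Phi_N(b^j;\cdot,y)
$$
*that interpolates on $\mathcal C$ and satisfies*
$$
\|f-\widetilde{\mathcal I}f\|_\infty\le cE_{\tau N}(f)+\delta\|f\|_\infty .
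$$
*The constants do not depend on $\delta$. The coefficients are computed from $f|_{\mathcal C}$ and the matrices $(\Phi_N(b^j;x,y))_{x,y\in\mathcal C}$, $j\le J$.*

## 5. Proofs of the main results

We begin with localization. Sub-exponential bounds such as (5.2) are known in Dirichlet spaces [11]. We include a proof that covers quasi-metrics and also serves for Theorem 4.4.

**Lemma 5.1.** *Let $h$ be a filter and $b$ be admissible. For each integer $q\ge1$ there is a polynomial $g_q(s)=\sum_{j=1}^qg_{q,j}s^j$ with $\sum_j|g_{q,j}|\le c6^q$ and*
$$
|h-g_q\circ b|\le ce^{-c_1\sqrt q}\,b,\qquad |\Phi_N(h-g_q\circ b;x,y)|\le cN^\alpha e^{-c_1\sqrt q}.\tag{5.1}
$$
*Furthermore,*
$$
|\Phi_N(h;x,y)|\le cN^\alpha\exp\big(-c_1\sqrt{N\rho(x,y)}\big).\tag{5.2}
$$

*Proof.* The function $g(s)=h(b^{-1}(s))/s$ vanishes near $0$ and equals $1/s$ near $1$. Gevrey bounds are preserved by composition with, and multiplication by, analytic functions. Hence they hold for $g((1+\cos t)/2)$. Integrating by parts about $c\sqrt k$ times shows that the coefficient of the Chebyshev polynomial $T_k(2s-1)$ in $g$ is $O(e^{-c_1\sqrt k})$.

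Truncate this expansion at degree $q-1$ and multiply by $s$ to obtain $g_q$. The absolute values of the coefficients of $T_k(2s-1)$ add up to $T_k(3)\le6^k$, which gives the coefficient bound. By (2.2), $\sum_kb(\ell_k/N)\phi_k(x)^2\le cN^\alpha$, so the second estimate in (5.1) follows from the first.

Now take $b(t)=e^{-t^2}$, so that $\Phi_N(b^j;\cdot,\cdot)=K_{j/N^2}$. Since $|K_t|\le c$ for $t\ge1$ and $\mathbb X$ is bounded, (2.1) and (5.1) give, with $R=N\rho(x,y)$,
$$
|\Phi_N(h;x,y)|\le cN^\alpha\big(e^{-c_1\sqrt q}+6^qe^{-c_2R^2/q}\big).
$$
For large $R$, choose $q=\lceil c_3R\rceil$ with $c_3$ small. For bounded $R$, use (2.2). ∎

Put $D=\alpha/s_0$. For $r\ge1$, a $d$-ball of radius $r$ has measure at most $cN^{-\alpha}r^D$. If $Y$ is $m$-sparse, the balls $\mathbb B(y,1/N)$, $y\in Y$, overlap at most $m$ times. By (2.2), a $d$-ball of radius $r$ therefore contains at most $cmr^D$ members of $Y$. Hence
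$$
\int e^{-d(x,z)^\kappa/2}d\mu(z)\le cN^{-\alpha},\qquad\sum_{y\in Y}e^{-d(x,y)^\kappa/2}\le cm,\tag{5.3}
$$
with $c$ independent of $m$.

An operator $\mathcal A$ between spaces of the form $L^2(\mu)$ or $\ell^2(Y)$ is called *localized* if
$$
\|1_{\Omega'}\mathcal A1_\Omega\|\le c\exp(-d(\Omega,\Omega')^\kappa)
$$
for all Borel sets $\Omega,\Omega'\subseteq\mathbb X$. We write $\mathcal S_{h,Y}g=N^{-\alpha/2}(\sigma_hg)|_Y$.

**Lemma 5.2.** (a) *Let $h$ be a filter and let $Y,Y'$ be $m$-sparse. Then $\sigma_h$, $\mathcal S_{h,Y}$ and $(N^{-\alpha}\Phi_N(h;x,y))_{x\in Y',y\in Y}$ are localized. Also $\|\mathcal S_{h,Y}\|^2\le cm$, with $c$ independent of $m$.*

(b) *Sums, products and adjoints of localized operators are localized. So is the inverse of a localized self-adjoint operator $\mathcal A\ge cI$.*

*Proof.* Part (a) is Schur's test, together with (5.2) and (5.3).

For (b), let $r=d(\Omega,\Omega')$. In a product, insert $1_{\Omega_1}+1_{\mathbb X\setminus\Omega_1}$ between the factors, where $\Omega_1=\{d(\cdot,\Omega)\le r/2\}$.

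For the inverse we use the familiar polynomial approximation argument (cf. [6]). Let $\mathcal N=I-\mathcal A/\|\mathcal A\|$, so that $\|\mathcal N\|\le1-c$. Inserting in the same way the sets $\{d(\cdot,\Omega)\le ir/(j+1)\}$, $1\le i\le j$, gives, for $r>0$,
$$
\|1_{\Omega'}\mathcal N^j1_\Omega\|\le cj\exp\big(-(r/(j+1))^\kappa\big).
$$
In the Neumann series, use this bound for $j\le\sqrt r$ and the bound $(1-c)^j$ for $j>\sqrt r$. Decreasing $\kappa$ completes the proof. ∎

**Lemma 5.3.** *Let $0<u<u'\le1$, and let $Y$ be $m$-sparse and $a$-sampling for $\Pi_{u'N}$. Put $h=h_{u,u'}$, $\mathcal S=\mathcal S_{h,Y}$ and $\mathcal G=\mathcal S^*\mathcal S+(I-\sigma_h)^2$. Then $\mathcal G\ge cI$, and $\mathcal G^{-1}$ is localized. The operator $\mathcal R=\sigma_h\mathcal G^{-1}\mathcal S^*$ maps $\ell^2(Y)$ into $\Pi_{u'N}$, and*
$$
\mathcal R(N^{-\alpha/2}P|_Y)=P,\qquad P\in\Pi_{uN}.
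$$

*Proof.* We have
$$
\langle\mathcal Gg,g\rangle\ge a\|\sigma_hg\|_2^2+\|g-\sigma_hg\|_2^2\ge\tfrac12\min(a,1)\|g\|_2^2,
$$
so Lemma 5.2 applies. If $P\in\Pi_{uN}$, then $\sigma_hP=P$, and so $\mathcal GP=\mathcal S^*(N^{-\alpha/2}P|_Y)$. ∎

*Proof of Theorem 4.3.* The filter $h_{v,1}$ is nonnegative and equals $1$ on $[0,v]$, so $\mathbf A\ge aN^\alpha I$. By Lemma 5.2, both $N^{-\alpha}\mathbf A$ and its inverse are localized. Then (5.3) bounds the condition number.

Formula (4.4) interpolates on $\mathcal C$ and takes values in $\Pi_N$. It reproduces $\Pi_{\tau N}$ because $\mathcal Q$ does, by Lemma 5.3.

Fix $x\in\mathbb X$. For $Y'=\mathcal C$ and for $Y'=\{x\}$, the map $f|_{\mathcal C}\mapsto(\mathcal Qf)|_{Y'}$ equals $\mathcal S_{h_{\tau,u},Y'}\mathcal G^{-1}\mathcal S^*$, and is localized. Hence $f|_{\mathcal C}\mapsto\mathcal If(x)$ is localized, uniformly in $x$. This is the decay estimate in (4.1).

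By (5.3), $\|\mathcal If\|_\infty\le c\|f\|_\infty$. Applying this to $f-P$, with $P\in\Pi_{\tau N}$, gives the error estimate. The bounds on $|\mathcal C|$ follow from reproduction and interpolation. ∎

We turn to the selection of the nodes. Let $M_i$, $i\in Y$, be positive semidefinite $n\times n$ matrices with sum $I$, where $n\ge1$. Define
$$
F(z,t)=\prod_{i\in Y}(1+t_i\partial_{z_i})\det\Big(\sum_{i\in Y}z_iM_i\Big),\qquad F_i=F|_{t_i=0}.\tag{5.4}
$$
The polynomial $F$ is homogeneous of degree $n$, and is stable by (S1) and (S2). Its coefficients are nonnegative by the Cauchy–Binet formula. Also $F=F_i+t_i\partial_{z_i}F_i$.

Put $\zeta_x=(-x\mathbf 1,\mathbf 1)$. By homogeneity, $F(\zeta_x)$ is $(-1)^n$ times the polynomial in Theorem 3.1(a). The following proof uses the monotonicity and convexity that underlie [14, Lemma 5.7], but replaces the barrier induction by a differential inequality.

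**Lemma 5.4.** *Suppose that $F(\zeta_0)>0$ and $F_i(\zeta_0)\ge\theta F(\zeta_0)$ for all $i$, where $0<\theta\le1$. Then every zero of $x\mapsto F(\zeta_x)$ exceeds $\theta^3/32$.*

*Proof.* Let $\lambda$ be the least zero. It is positive because $F$ has nonnegative coefficients. For $x<\lambda$, put $\theta_i(x)=F_i(\zeta_x)/F(\zeta_x)$. Let $\pi_j=\partial_{t_j}F/F$, so that $\pi_j(\zeta_x)=1-\theta_j(x)$.

Consider a point $x$ such that
$$
0\le x<\lambda,\qquad x\le\theta^3/32,\qquad \theta_i\ge\theta/2\ \text{ on }[0,x]\text{ for all }i.\tag{5.5}
$$
Fix $i$. Since $F_i(\zeta_{x'})>0$ for all $x'\le x$, the point $\zeta_x$ belongs to the cone of $F_i$ described in (S3). Let $e$ be the unit vector in the direction $z_i$. Then $g(s)=F_i(\zeta_x+se)$ has only negative zeros. Thus $\varphi=g'/g$ satisfies, at $s=0$,
$$
\varphi\ge0,\qquad0\le-\varphi'\le\varphi^2,\qquad\theta_i(x)=(1+\varphi)^{-1}.
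$$

For $j\ne i$, put $R(s)=\partial_{t_j}F_i(\zeta_x+se)/g(s)$. Since $F_i$ is stable and affine in $t_j$, (S4) gives $R'(0)\le0\le R''(0)$. As a function of $s$ and $t_i$,
$$
\pi_j=R+\frac{t_iR'}{1+t_i\varphi}.
$$
At $\zeta_x$ we therefore have
$$
-\partial_{t_i}\pi_j=\theta_i(x)^2|R'|,\qquad
-\partial_{z_i}\pi_j=-R'-\frac{R''}{1+\varphi}+\frac{R'\varphi'}{(1+\varphi)^2}\le2|R'|.
$$
For $j=i$, we have $\pi_i=\varphi/(1+t_i\varphi)$, so
$$
-\partial_{z_i}\pi_i=\theta_i(x)^2|\varphi'|\le\theta_i(x)^2\varphi^2=-\partial_{t_i}\pi_i.
$$
In both cases,
$$
-\partial_{z_i}\pi_j\le8\theta^{-2}(-\partial_{t_i}\pi_j).\tag{5.6}
$$

Let $\dot\pi=-\theta_j'(x)=-\sum_i\partial_{z_i}\pi_j$. Since $\pi_j$ is homogeneous of degree $-1$, Euler's identity reads
$$
-\sum_i\partial_{t_i}\pi_j=\pi_j+x\dot\pi.
$$
Summing (5.6) over $i$ gives $\dot\pi\le8\theta^{-2}(1+x\dot\pi)$. As $8x\theta^{-2}\le1/4$, we obtain $\dot\pi\le32/(3\theta^2)$.

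This bound holds throughout $[0,x]$, so $\theta_j(x)\ge2\theta/3$ for all $j$. By continuity, the first two conditions in (5.5) therefore imply the third.

If $\lambda\le\theta^3/32$, then (5.5) holds on all of $[0,\lambda)$. There
$$
\partial_{z_i}\log F=\varphi+\frac{\varphi'}{1+\varphi}\le\frac2\theta,
$$
so $\frac{d}{dx}\log F(\zeta_x)\ge-2|Y|/\theta$. This contradicts $F(\zeta_\lambda)=0$. ∎

Now let $V,V'$ be orthogonal subspaces of $\ell^2(Y)$, not both zero. Let $\xi_i\in V$ and $\xi_i'\in V'$ be the projections of the $i$-th coordinate vector. In (5.4) we take
$$
M_i=\xi_i\xi_i^T\oplus\xi_i'\xi_i'^T\quad\text{on }V\oplus V'.
$$
For $|B|=\dim V$, put $\omega(B)=\det(\xi_i:i\in B)^2$, computed in an orthonormal basis of $V$. Define $\omega'$ likewise. Thus $\omega(B)>0$ exactly when $B$ is unisolvent for $V$. By the Cauchy–Binet formula,
$$
\det\Big(\sum_iz_iM_i\Big)=\sum_{B,B'}\omega(B)\omega'(B')z^Bz^{B'},\qquad
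Z:=F(\zeta_0)=\sum_{B\cap B'=\emptyset}\omega(B)\omega'(B').
$$
We have $Z>0$. Indeed, a unisolvent set for $V$ extends to one for $(V')^\perp$, and the complement of the latter is unisolvent for $V'$.

Choose a disjoint pair $(B,B')$ with probability $\omega(B)\omega'(B')/Z$. Then
$$
\theta_i:=\mathbb P(i\notin B\cup B')=F_i(\zeta_0)/F(\zeta_0).
$$
For $i\in B$, let $\chi_i\in V$ equal $1$ at $i$ and $0$ on $B\setminus\{i\}$. For $i\notin B$, put $\chi_i=0$. Define $\chi_i'\in V'$ from $B'$ in the same way.

**Lemma 5.5.** *For $i\ne j$ we have $\theta_j\,\mathbb E\,\chi_i(j)^2\le2\theta_i$. The same holds for $\chi_i'$.*

*Proof.* Consider pairs $(B,B')$ that cover $j$ exactly $k$ times and cover each point other than $i,j$ at most once. Let $p_k$ be the total weight $\omega(B)\omega'(B')$ of those that do not cover $i$. Let $q_k$ be the total weight of those that cover $i$ exactly once. Then
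$$
Z=p_0+p_1+q_0+q_1,\qquad Z\theta_i=p_0+p_1,\qquad Z\theta_j=p_0+q_0.
$$
If $i\in B$ and $j\notin B$, Cramer's rule gives $\omega(B)\chi_i(j)^2=\omega((B\setminus\{i\})\cup\{j\})$. In all other cases $\chi_i(j)=0$. Hence
$$
Z\,\mathbb E\,\chi_i(j)^2\le p_1+p_2.
$$

Put $f_0(s)=p_0+p_1s+p_2s^2$ and $f_1(s)=q_0+q_1s+q_2s^2$. The polynomial $f_0(s)+tf_1(s)$ arises from $F$ by setting $(z_i,t_i)=(0,t)$, $(z_j,t_j)=(s,0)$, and $(z_k,t_k)=(0,1)$ for all other $k$. It is therefore stable.

Each of $f_0,f_1$ has only real zeros or vanishes identically, so $4p_0p_2\le p_1^2$ and $4q_0q_2\le q_1^2$. By (S4), the polynomial
$$
f_0'f_1-f_0f_1'=(p_1q_0-p_0q_1)+2(p_2q_0-p_0q_2)s+(p_2q_1-p_1q_2)s^2
$$
is nonnegative on $\mathbb R$. Its outer coefficients are thus nonnegative, and its discriminant gives
$$
(p_2q_0-p_0q_2)^2\le(p_1q_1)(p_2q_0).
$$
Since $p_0p_2q_0q_2\le(p_1q_1)^2/16$, it follows that
$$
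(p_2q_0)^2\le(p_1q_1)(p_2q_0)+(p_1q_1)^2/8,
$$
whence $p_2q_0\le2p_1q_1$. Therefore
$$
(p_0+q_0)(p_1+p_2)\le p_1(p_0+q_0+p_1/4+2q_1)\le2p_1Z\le2\theta_iZ^2.\qquad∎
$$

**Proposition 5.1.** *Let $Y$ be a finite pseudo-metric space in which balls of radius $r\ge1$ have at most $C_1r^D$ points. Let $V,V'$ be as above, and let $L,L'$ be matrices with*
$$
LV=L'V'=\{0\},\qquad |L_{ij}|,\,|L'_{ij}|\le C_1e^{-d(i,j)^\kappa}.
$$
*Assume that the following holds for some $\gamma\in(0,1)$.*

**(D)** *If $\emptyset\ne\Omega\subseteq Y$, and $U,U'\subseteq\ell^2(\Omega)$ are subspaces with $\langle Lf,f\rangle\le\gamma\|f\|^2$ on $U$ and $\langle L'f,f\rangle\le\gamma\|f\|^2$ on $U'$, then*
$$
\dim U+\dim U'\le(1-\gamma)|\Omega|.
$$

*Then there are $a=a(C_1,D,\kappa,\gamma)>0$ and $\mathcal C\subseteq Y$ such that*
$$
\|1_{\mathcal C}f\|^2\ge a\|f\|^2\quad(f\in V),\qquad\|1_{Y\setminus\mathcal C}f\|^2\ge a\|f\|^2\quad(f\in V').\tag{5.7}
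$$

*Proof.* We first bound $\theta_*=\min_i\theta_i$ from below.

Suppose that $\Omega=\{i:\theta_i=0\}$ is nonempty. Almost surely $\Omega\subseteq B\cup B'$ and, by Lemma 5.5, the functions $\chi_i,\chi_i'$ with $i\in\Omega$ vanish outside $\Omega$. They span subspaces of $V$ and $V'$ whose dimensions add up to $|\Omega|$. This contradicts (D), so $\theta_*>0$.

Choose $i_0$ with $\theta_{i_0}=\theta_*$. Let $r$ be large, depending only on $C_1,D,\kappa,\gamma$, and put
$$
k_0=\lceil\log^2r\rceil,\qquad n_0=C_1r^{2D},\qquad H=rn_0^2,
$$
$$
\Omega_k=\{i:\ d(i,i_0)\le kr,\ \ \theta_i\le H^k\theta_*\}.
$$
For large $r$ we have $|\Omega_{k_0}|\le n_0<(1+\gamma/3)^{k_0}$. Hence there is $k<k_0$ such that $\Omega=\Omega_k$ and $\Omega^+=\Omega_{k+1}$ satisfy
$$
|\Omega^+\setminus\Omega|\le\gamma|\Omega|/3.
$$

Define a random matrix by
$$
\Delta_{li}=\sum_{j\notin\Omega^+}L_{lj}\chi_i(j),\qquad l,i\in\Omega,
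$$
and define $\Delta'$ likewise from $L'$ and $\chi_i'$. For each $j$ in this sum, either $\theta_j>H\theta_i$ or $d(l,j)>r$. In any case, $\theta_i/\theta_j\le H^{k_0}$. Minkowski's inequality and Lemma 5.5 give
$$
(\mathbb E\,\Delta_{li}^2)^{1/2}\le\sum_{j\notin\Omega^+}|L_{lj}|\sqrt{2\theta_i/\theta_j}\le c\big(H^{-1/2}+H^{k_0/2}e^{-r^\kappa/2}\big).
$$
In the Hilbert–Schmidt norm, therefore,
$$
\mathbb E\big(\|\Delta\|_{HS}^2+\|\Delta'\|_{HS}^2\big)\le c\big(r^{-1}+n_0^2H^{k_0}e^{-r^\kappa}\big).
$$
Since $H^{k_0}=\exp(O(\log^3r))$, the right side is at most $\gamma^2/2$ for large $r$. Thus $\|\Delta\|,\|\Delta'\|\le\gamma$ with probability at least $1/2$.

Fix such an outcome. Consider the functions $g=\sum_{i\in B\cap\Omega}x_i\chi_i$ that vanish on $\Omega^+\setminus\Omega$, and let $U$ consist of their restrictions $f=1_\Omega g$. As $f(i)=x_i$ on $B\cap\Omega$, we have $\|x\|\le\|f\|$ and
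$$
\dim U\ge|B\cap\Omega|-\gamma|\Omega|/3.
$$
From $Lg=0$ we get $Lf=-\Delta x$ on $\Omega$. Hence $\langle Lf,f\rangle\le\gamma\|f\|^2$ on $U$. Construct $U'$ in the same way. Then (D) yields
$$
|B\cap\Omega|+|B'\cap\Omega|\le(1-\gamma/3)|\Omega|,
$$
so some point of $\Omega$ lies outside $B\cup B'$.

This happens with probability at least $1/2$. Consequently
$$
\tfrac12\le\sum_{i\in\Omega}\theta_i\le n_0H^{k_0}\theta_*,
$$
that is, $\theta_*\ge\theta:=(2n_0H^{k_0})^{-1}$.

Finally, let the independent vectors $\mathbf v_i$ equal $\sqrt2(\xi_i,0)$ or $\sqrt2(0,\xi_i')$, each with probability $1/2$. Then $\mathbb E\,\mathbf v_i\mathbf v_i^T=M_i$. By Lemma 5.4 and Theorem 3.1(a), some outcome satisfies $\sum\mathbf v_i\mathbf v_i^T\ge(\theta^3/32)I$. Let $\mathcal C$ be the set of indices at which the first alternative occurs. Then (5.7) holds with $a=\theta^3/64$. ∎

*Proof of Theorem 4.1.* Put $u=(\tau+\tau_1)/2$, $v=(\tau_2+1)/2$ and $\varpi=\Lambda/m$. Define $T:\Pi_N\to\ell^2(Y)$ and a diagonal matrix $W$ by
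$$
TP=\sqrt\varpi\,N^{-\alpha/2}P|_Y,\qquad W=\operatorname{diag}(w_yN^\alpha/\varpi).
$$
Then $\|W\|\le1$. By Lemma 5.2(a), applied with $h_{1,2}$, there is $C\ge\max(1,\sqrt{c_0})$, depending only on $\mathbb X$ and $\Lambda$, such that $\|T\|\le C$. Set
$$
\epsilon_0=\frac{\min(1,\sqrt\beta)}{1024\,C^4},\qquad\sqrt\gamma=\min\Big\{\frac{\epsilon_0}{C},\ \frac{\sqrt{\beta\varpi}}{68\,C^2}\Big\}.
$$
Condition (2.4) says that $\|T^*WT-I\|\le\epsilon_0$. In particular,
$$
\|TP\|^2\ge\tfrac12\|P\|_2^2,\qquad P\in\Pi_N.\tag{5.8}
$$

Apply Lemma 5.3 to $Y$ with the filter $h_{u,\tau_1}$, and put $\mathcal R_0=\varpi^{-1/2}\mathcal R$. This operator maps into $\Pi_{\tau_1N}$ and satisfies $\mathcal R_0TP=P$ on $\Pi_{uN}$. Moreover, $T\mathcal R_0=\mathcal S\mathcal G^{-1}\mathcal S^*$ is localized. With $\sigma=\sigma_{h_{\tau_2,v}}$, define
$$
V=T\Pi_{uN},\qquad L=(I-T\mathcal R_0)^*(I-T\mathcal R_0),
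$$
$$
V'=(T\Pi_{vN})^\perp,\qquad L'=T\sigma^2T^*.
$$
The spaces $V,V'$ are orthogonal. The matrices $L,L'$ are localized, and $LV=L'V'=\{0\}$.

We verify (D). Let $\Omega,U,U'$ be as there. Let $\mathcal K$ be the restriction of $\sigma T^*$ to $\ell^2(\Omega)$, and let $\mathcal B$ be the orthogonal projection onto $\Pi_{\tau_2N}\ominus\Pi_{\tau_1N}$. By (2.2) and (2.3),
$$
\|\mathcal K\|\le C,\qquad\|\mathcal K\|_{HS}^2\le C^2\varpi|\Omega|,\qquad\|\mathcal B\mathcal K\|_{HS}^2\ge\beta\varpi|\Omega|.\tag{5.9}
$$
For $f'\in U'$ we have $\|\mathcal Kf'\|_2\le\sqrt\gamma\|f'\|$.

For $f\in U$, put $P=\mathcal R_0f$. Then $\|f-TP\|\le\sqrt\gamma\|f\|$, so $\|f\|/(2C)\le\|P\|_2\le3\|f\|$. Since $\sigma P=P$,
$$
\|\mathcal KWf-P\|_2\le\epsilon_0\|P\|_2+C\sqrt\gamma\|f\|\le4\epsilon_0\|f\|.
$$
As $\mathcal BP=0$, we conclude that
$$
\|\mathcal KWf\|_2\ge\frac{\|f\|}{4C},\qquad\|\mathcal B\mathcal KWf\|_2\le4\epsilon_0\|f\|,\qquad f\in U.\tag{5.10}
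$$
The first of these estimates and (5.9) give $\sqrt{\dim U}\le4C^2\sqrt{\varpi|\Omega|}$.

If $g=Wf+f'$ with $f\in U$ and $f'\in U'$, then
$$
C\|g\|\ge\|\mathcal Kg\|_2\ge\frac{\|f\|}{4C}-\sqrt\gamma\,(\|g\|+\|f\|).
$$
Hence $\|f\|\le16C^2\|g\|$ and $\|f'\|\le17C^2\|g\|$. In particular, the subspace $WU+U'$ of $\ell^2(\Omega)$ has dimension $\dim U+\dim U'$. Let $k$ be its codimension.

On this subspace, $\mathcal B\mathcal K$ is the sum of two maps. The map $g\mapsto\mathcal B\mathcal KWf$ has rank at most $\dim U$ and, by (5.10), norm at most $64C^2\epsilon_0$. The map $g\mapsto\mathcal B\mathcal Kf'$ has norm at most $17C^2\sqrt\gamma$. On the orthogonal complement, $\mathcal B\mathcal K$ has Hilbert–Schmidt norm at most $C\sqrt k$. Therefore (5.9) gives
$$
\sqrt{\beta\varpi|\Omega|}\le256C^4\epsilon_0\sqrt{\varpi|\Omega|}+17C^2\sqrt{\gamma|\Omega|}+C\sqrt k\le\tfrac12\sqrt{\beta\varpi|\Omega|}+C\sqrt k.
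$$
So $k\ge\beta\varpi|\Omega|/(4C^2)\ge\gamma|\Omega|$, which is (D).

Let $\mathcal C$ and $a$ be given by Proposition 5.1. By (5.7) and (5.8), $\mathcal C$ is $a/(2\varpi)$-sampling for $\Pi_{uN}$.

The second inequality in (5.7) says that $\|1_{\mathcal C}\operatorname{Proj}_{V'}\|^2\le1-a$. Taking adjoints, we see that the projection of any $g\in\ell^2(\mathcal C)$ onto $T\Pi_{vN}$ has norm at least $\sqrt a\|g\|$. By (5.8),
$$
\sup_{P\in\Pi_{vN},\ \|P\|_2=1}\langle g,TP\rangle\ge\sqrt{a/2}\,\|g\|.
$$
Thus $\mathcal C$ is $a/(2\varpi)$-interpolating for $\Pi_{vN}$. Theorem 4.3 completes the proof. ∎

*Proof of Theorem 4.2.* We first note that there is $\Lambda_0=\Lambda_0(\mathbb X)$ with the following property (cf. [3, Proposition 4.1]). If $w>0$ and $w\sum_{y\in Y}P(y)^2\le2\|P\|_2^2$ on $\Pi_N$, then $Y$ is $\Lambda_0/(wN^\alpha)$-sparse.

To see this, let $\Phi=\Phi_N(h_{1/2,1};\cdot,\cdot)$. By (2.2) and (5.2), there is $r_0$ such that
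$$
\int_{d(z,y)\le r_0}\Phi(z,y)^2d\mu(z)\ge cN^\alpha,\qquad y\in\mathbb X.
$$
Integrating the inequality $w\sum_y\Phi(z,y)^2\le2c_0N^\alpha$ over $\{z:d(x,z)\le r_0+1\}$ gives $wN^\alpha|Y\cap\mathbb B(x,1/N)|\le c$, as claimed.

Let $\epsilon_0=\epsilon_0(\mathbb X,\beta,2\Lambda_0)$, $\epsilon_1=\epsilon_0/4$ and $\delta_0=(\epsilon_0/100)^2$. For a data-set $Y$ with common weight $w$, put
$$
G=w\sum_{y\in Y}\xi(y)\xi(y)^T,\qquad\xi(y)=(\phi_k(y))_{\ell_k\le N},\qquad\delta=c_0wN^\alpha.
$$
By the law of large numbers, there are $Y$ in $\operatorname{supp}\nu$ and $w$ with $\|G-I\|\le\epsilon_0/2$ and $\delta\le\delta_0$.

We now halve $Y$ repeatedly, as in [16]. If $\|G-I\|\le1/2$ and $\delta\le\delta_0$, apply Theorem 3.1(b) to the vectors $\sqrt w\,G^{-1/2}\xi(y)$, whose squared norms are at most $2\delta$. Keeping one part and doubling $w$ changes $G$ by at most $12\sqrt\delta$. Continue until $\delta_0<\delta\le2\delta_0$. The total change is at most $41\sqrt{\delta_0}<\epsilon_0/2$, so $\|G-I\|\le\epsilon_0$ at every step.

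With $m=\Lambda_0c_0/\delta_0$, the final data-set is an $(m,2\Lambda_0,\epsilon_0)$-quadrature set of order $N$. Theorem 4.1 applies to it. ∎

*Proof of Corollary 4.1.* By Theorems 4.1 and 4.2 and Section 3.1, it suffices to check (2.3). For (a), take $\tau_2=1/2$ and $\tau_1$ small, and use (2.2).

For (b), let $A(x)$ be the limit. It is continuous, and positive by (2.1). If $N_j\to\infty$ and $x_j\to x$, the measures
$$
N_j^{-\alpha}\sum_k\phi_k(x_j)^2\,\delta_{(\ell_k/N_j)^2}
$$
have Laplace transforms $N_j^{-\alpha}K_{t/N_j^2}(x_j,x_j)$, which tend to $A(x)t^{-\alpha/2}$. By the continuity theorem for Laplace transforms,
$$
N_j^{-\alpha}\sum_{\tau_1N_j<\ell_k\le\tau_2N_j}\phi_k(x_j)^2\longrightarrow\frac{A(x)(\tau_2^\alpha-\tau_1^\alpha)}{\Gamma(1+\alpha/2)}.
$$
Since $\mathbb X$ is compact, for any $0<\tau_1<\tau_2<1$ there is $\beta>0$ such that (2.3) holds for all large $N$. ∎

*Proof of Theorem 4.4.* In (4.3) and (4.4), replace each of the two filters by its approximant $g_q\circ b$ from Lemma 5.1, and mark the resulting objects with a tilde. Put $\eta=e^{-c_1\sqrt q}$.

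By (5.1), $\sigma-\widetilde\sigma$ has norm at most $c\eta$ on $L^2(\mu)$, and at most $c\eta N^{\alpha/2}$ from $L^2(\mu)$ to $C(\mathbb X)$. Since $|\mathcal C|\le c_0N^\alpha$, each of $\mathcal S$, $\mathcal G$ and $\mathbf A$ changes in norm by at most $cN^{2\alpha}\eta$. When this quantity is small, $\widetilde{\mathbf A}\ge cN^\alpha I$, and the spectrum of $\widetilde{\mathcal G}$ lies in a fixed interval $[c_2,c_3]$.

Next replace $\widetilde{\mathcal G}^{-1}$ by
$$
c_3^{-1}\sum_{i=0}^{k-1}(I-\widetilde{\mathcal G}/c_3)^i,
$$
and call the resulting operator $\widetilde{\mathcal I}$. It interpolates exactly, because $\widetilde{\mathbf A}$ is the collocation matrix of the new correction kernel. All factors in (4.3) and (4.4) are bounded by fixed powers of $N$, so
$$
\|\widetilde{\mathcal I}f-\mathcal If\|_\infty\le cN^{c_4}(\eta+e^{-c_5k})\|f\|_\infty.
$$
This is at most $\delta\|f\|_\infty$ for some $q\le c\log^2(N/\delta)$ and $k\le c\log(N/\delta)$.

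Finally, let $\mathcal V_J$ be the span of the functions $\Phi_N(b^j;\cdot,y)$ with $1\le j\le J$ and $y\in\mathcal C$. The range of $\widetilde{\mathcal S}^*$ lies in $\mathcal V_q$. Both $\widetilde\sigma$ and $\widetilde{\mathcal S}^*\widetilde{\mathcal S}$ map $\mathcal V_J$ into $\mathcal V_{J+q}$, and their action on coefficients involves only the values of these kernels on $\mathcal C\times\mathcal C$. Hence $\widetilde{\mathcal I}$ has the stated form, with $J\le2(k+1)q$. ∎
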